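# An Approximation Scheme for Two-Stage Stochastic Knapsack Problems with Censored Normal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the two-stage stochastic knapsack problem of Kosuch and Lisser, in which whole items are added, or removed at a penalty, once the weights are known. The weights are independent normal variables censored at zero, with standard deviation at most the mean and mean at most the capacity. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time algorithm whose loss is at most $\varepsilon$ times the sum of the optimal value and the first-stage reward of an optimal decision. The penalty may be arbitrarily large, the capacity is not relaxed, and the probability constraint in its usual cone form is met exactly. If every item packed alone either is unprofitable or keeps at least half of its reward, the algorithm is a PTAS.

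For arbitrary independent, finitely supported weights not exceeding the capacity, we obtain the ratio $1-\varepsilon$ when the penalty is within a constant factor of the rewards and the prescribed probability is relaxed by $\varepsilon$. Without a bound on the penalty, that problem is NP-hard to approximate within $n^{1-\delta}$.

## 1 Introduction

A knapsack problem asks for a most profitable set of items whose total weight respects a capacity. In transport planning and scheduling, the items often have to be accepted before their weights are known. A carrier, for instance, signs its contracts in advance. On the day of departure it must leave shipments behind if the accepted ones are too heavy, and it can take late shipments at a lower profit if there is room.

When no correction is modelled, one usually bounds the probability of an overload [8]. For normal weights, Goyal and Ravi [6] gave a polynomial-time approximation scheme (PTAS) for this problem. Bhalgat, Goel and Khanna [1] and Li and Yuan [13] treat arbitrary distributions by relaxing both the probability and the capacity. De [3] avoids relaxing the capacity for several classes of distributions. In simple recourse models, a penalty is charged on the excess weight [4]. In all these problems, randomness enters only through the total weight of the chosen items.

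This changes when the second stage adds or removes whole items. The objective then contains the expected optima of two random knapsack problems, one on the chosen items and one on the others. Evaluating an expected recourse value is #P-hard already for linear programs with independent data [7]. Kosuch and Lisser [10] introduced the model with normal weights and, lacking a method to evaluate its objective, used bounds within a branch-and-bound search. Their method has no approximation guarantee, and the reported gaps reach 45%. For weights given by $K$ joint scenarios, Kosuch [9] showed that ratios substantially better than $K^{-1/2}$ are NP-hard to achieve, and gave approximations in special cases. We know of no published approximation scheme for the model with independent weights.

Our first aim is such a scheme for normal weights, censored at zero and satisfying $\sigma_i\le\mu_i\le c$. Theorem 5.2 bounds the loss by $\varepsilon$ times the sum of the optimal value and the first-stage reward of an optimal decision, whatever the penalty. This gives a $(1-\varepsilon)$-approximation unless some item packed alone is profitable but keeps less than half of its reward. The main difficulty is that a large penalty makes exponentially unlikely overloads decisive. Additive approximations of distributions, including polynomial-size samples, miss these events.

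Our second aim is to determine the role of normality. For finitely supported weights in $[0,c]$, there is still a scheme if the ratio of penalty to reward is bounded and the prescribed probability is relaxed by $\varepsilon$ (Theorem 6.1). If the ratio is unbounded, the problem is as hard to approximate as independent set (Theorem 6.2).

Several tools come from earlier work. Poisson approximation after enumerating the influential items follows Li and Yuan [13]. Related summaries of distributions are used for expected maxima and top-$k$ sums by Segev and Singla [16] and Liu [14]. Cumulant generating functions underlie the effective bandwidths of [8], and rounding a vertex after a partial enumeration is as in [5, 6]. We also use the observation of [10] that indivisibility costs at most one item. The new steps are a summary of the expected knapsack value that is valid at all capacities (Proposition 4.1) and a comparison of penalties with relative error (Proposition 4.7).

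Section 2 states the problem and its properties. Section 3 collects tools for searching the first-stage solution space, and section 4 bounds the two second-stage terms. The algorithm is given in section 5. Section 6 treats other distributions.

## 2 Mathematical formulation

There are $n$ items with independent weights $\chi_i\ge0$, and a capacity $c>0$. Item $i$ earns $r_i$ per unit of weight in the first stage and $\bar r_i$ in the second, where $0\le\bar r_i<r_i$. Removing an item costs $d\ge\max_i r_i$ per unit of weight. All data are rational, and $|I|$ is the input length.

For a vector $y$ we write $y(T)=\sum_{i\in T}y_i$. Let $a_i=r_i\mathbb E\chi_i$. For a first-stage decision $S$ with complement $\bar S$, put

$$
\begin{aligned}
\mathcal Q_1(S)&=\max\Big\{\sum_{i\in T}\bar r_i\chi_i:\ T\subseteq\bar S,\ \chi(T)\le c-\chi(S)\Big\},\\
\mathcal Q_2(S)&=\min\{\chi(T):\ T\subseteq S,\ \chi(S\setminus T)\le c\},
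\end{aligned}
$$

with $\mathcal Q_1(S)=0$ in case of an overload. The problem of [10] is

$$
(TSKP)\qquad \max_S\ F(S)=a(S)+\mathbb E\mathcal Q_1(S)-d\,\mathbb E\mathcal Q_2(S)
$$

subject to the following constraint, where $1/2<p<1$:

$$
\mathbb P\{\chi(S)>c\}\le1-p. \tag{P}
$$

By the *normal case* we mean that

$$
\chi_i=[\mu_i+\sigma_i\xi_i]^+,\qquad \mu_i>0,\quad 0\le\sigma_i\le\mu_i\le c,
$$

with independent standard normal $\xi_i$. Kosuch and Lisser work with $\mu_i+\sigma_i\xi_i$ and treat it as positive where needed. Censoring makes this convention explicit. For the uncensored variables, their probability constraint is the cone constraint

$$
\mu(S)+z\sqrt{\sigma^2(S)}\le c, \tag{C}
$$

where $\sigma^2(S)=\sum_{i\in S}\sigma_i^2$ and $z=\Phi^{-1}(p)$. In the normal case we allow either (P) or (C), the latter with a rational $z\ge0$ as input.

Throughout, $S^*$ is an optimal decision and $OPT=F(S^*)$.

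### 2.1 Properties of the TSKP

**Property 1.** If $S'\subseteq S$, then $\mathcal Q_1(S')\ge\mathcal Q_1(S)$ and $\mathcal Q_2(S')\le\mathcal Q_2(S)$. If $S$ is feasible, so is $S'$. Consequently

$$
\mathbb E\mathcal Q_1(S)\le F(\emptyset)\le OPT,\qquad d\,\mathbb E\mathcal Q_2(S^*)\le a(S^*).
$$

**Property 2.** Given item values $v_i\ge0$, let

$$
K_A(s)=\max\{v(T):T\subseteq A,\ \chi(T)\le s\},\qquad \kappa_A(s)=\mathbb EK_A(s),
$$

both being zero for $s<0$. For $v_i=\bar r_i\chi_i$ we write $\bar\kappa$, and for $v_i=\chi_i$ we write $\kappa^0$. Then

$$
\mathbb E\mathcal Q_1(S)=\mathbb E\,\bar\kappa_{\bar S}(c-\chi(S)),\qquad
\mathbb E\mathcal Q_2(S)=\mathbb E\chi(S)-\kappa^0_S(c).
$$

The first identity uses independence.

**Property 3.** Suppose $\mathbb P\{V>t\}\le\lambda\mathbb P\{U>t\}+\delta$ for all $t$, with $\lambda\ge1$. Integration over level sets gives

$$
\mathbb Ef(V)\le\lambda\mathbb Ef(U)+\delta\sup f
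$$

for every nondecreasing $f\ge0$. The last term is absent if $\delta=0$.

**Property 4.** An item heavier than $c$ is always removed. Define its *net reward* and truncated weight by

$$
a_i'=a_i-d\,\mathbb E[\chi_i;\chi_i>c],\qquad \chi_i'=\chi_i\mathbb 1\{\chi_i\le c\}.
$$

Thus $a_i'$ is what item $i$ earns when packed alone. If $\mathcal Q'$ denotes $\mathcal Q_2$ for the weights $\chi'$, then

$$
F(S)=a'(S)+\mathbb E\mathcal Q_1(S)-d\,\mathbb E\mathcal Q'(S).
$$

In particular, items with $a_i'\le0$ can be deleted from $S^*$ without loss.

The next lemma shows that net reward and penalty cannot almost cancel at an optimum.

**Lemma 2.1.** *Under (P), or under (C) in the normal case, $a'(S^*)\le336\cdot OPT$.*

*Proof.* Put $W=\chi'(S^*)$ and $Q=\mathcal Q'(S^*)$. As in Property 1, $d\,\mathbb EQ\le a'(S^*)$.

We first check that $\mathbb EW\le3c$. Under (C), this follows from $\mathbb E\chi_i\le2\mu_i$. Under (P), we have $\mathbb P\{W\le c\}>1/2$ and $\operatorname{Var}W\le c\,\mathbb EW$. Cantelli's inequality gives $\mathbb EW\le c+\sqrt{c\,\mathbb EW}$, which suffices.

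Let $S$ contain each item of $S^*$ independently with probability $\delta=1/168$. Fix the weights and an optimal removal set $T$ for $S^*$, and write $\mathbb E_S$ for the expectation over $S$. Removing $T\cap S$ shows that $\mathbb E_S\mathcal Q'(S)\le\delta Q$. We also have

$$
\mathbb E_S\mathcal Q'(S)\le3\delta^2QW/c. \tag{1}
$$

Indeed, if $Q\le c/2$, an item $i\in T\cap S$ needs to be removed only if $\chi'(S\setminus\{i\})>c/2$. This event has probability at most $2\delta W/c$. If $Q>c/2$, then $W\le c+Q\le3Q$. Keeping only the heaviest item after an overload gives $\mathcal Q'(S)\le\sum_{i\ne j\in S}\chi_i'\chi_j'/c$, summed over ordered pairs. Its expectation is at most $\delta^2W^2/c$.

Since $\chi_i'\le c$ and $Q\ge W-c$, independence gives

$$
\mathbb E[Q;W>14c]\le\mathbb E[W;W>14c]\le\mathbb EW\cdot\mathbb P\{W>13c\}\le\mathbb EQ/4.
$$

Use (1) when $W\le14c$, and the bound $\delta Q$ otherwise. We obtain $\mathbb E\mathcal Q'(S)\le(\delta/2)\mathbb EQ$. Hence $OPT\ge\mathbb EF(S)\ge(\delta/2)a'(S^*)$. □

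## 3 Searching the first-stage solution space

Fix $\varepsilon\le1/100$ with $1/\varepsilon$ an integer. *Bounded* means at most $\mathrm{poly}(1/\varepsilon)$, and *polynomial* means at most $|I|^{\mathrm{poly}(1/\varepsilon)}$. Constants in $O(\cdot)$ are absolute.

A *statistic* is a function $\sum_{i\in S}y_i$ or $\sum_{i\notin S}y_i$ of $S$, with $y_i\ge0$. All nonzero coefficients used below have logarithms of polynomial magnitude and can be computed to any inverse-polynomial relative accuracy. A *test* is a bounded collection of statistics. We say that $S$ *matches* $S'$ on a test if each statistic at $S$ lies between $1-\eta$ and $1+\eta$ times its value at $S'$. Here $\eta$ is a fixed, sufficiently high power of $\varepsilon$.

Matching preserves zero and nonzero values. A test can therefore force a bounded number of items of $S'$ into $S$, and it can exclude a specified set disjoint from $S'$. Tests are combined by taking unions.

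Our tests will depend on the unknown set $S^*$. However, each is described by a bounded number of choices among polynomially many possibilities. All tests of these forms can thus be enumerated in polynomial time.

The first lemma is the usual trimming argument; compare [15].

**Lemma 3.1.** *Given a test, one can compute in polynomial time a list containing a match for every set $S'$.*

*Proof.* Approximate the coefficients within a factor $1+\eta/8$. Divide each coordinate axis into $\{0\}$ and intervals of ratio $1+\eta/(8n)$. Decide the items one by one, and after each item retain one partial decision in every occupied box. There are polynomially many boxes. Adding the same nonnegative number to two numbers does not increase the ratio of the larger to the smaller. The accumulated factor is therefore at most $1+\eta$. □

**Lemma 3.2.** *Let $f$ be monotone on a finite ordered set, with values in $[0,M]$. There is a subset of at most $2(M/\delta+1)$ points, called a $\delta$-net, with the following property. If $g$ is monotone in the same direction and $|g-f|\le\delta$ on the net, then $|g-f|\le2\delta$ everywhere.*

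*Proof.* Take the first and last point of each interval on which $\lfloor f/\delta\rfloor$ is constant. □

**Lemma 3.3.** *Consider two families of independent, finitely supported trials. Each trial produces either nothing or, with probability at most $\beta$, one real point in one of $J$ classes. Each family produces at most $\Lambda$ points in expectation. Let $\nu_j(t)$ and $\nu_j'(t)$ be their expected numbers of class-$j$ points not exceeding $t$.*

*If $\nu_j'\ge\nu_j-\delta$ for all $j$, there is a coupling in which, except with probability $2\beta\Lambda+J\delta$, the points of the first family map injectively to no larger points of the same class in the second.*

*Proof.* A trial with success probability $q$ is within total variation distance $q^2$ of a Poisson process with the same intensity [11]. At a cost of $2\beta\Lambda$, we may thus assume that both families are Poisson.

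Take independent unit-rate Poisson processes $\Pi_j$ on $(0,\infty)$. Let $u\in\Pi_j$ generate the point $\min\{t:\nu_j(t)\ge u\}$ of the first family, if it exists. If $u>\delta$, let it also generate $\min\{t:\nu'_j(t)\ge u-\delta\}$ in the second family, if it exists. Both families have the required laws. For $u>\delta$, whenever the first point exists, the second exists and is no larger. Some $\Pi_j$ meets $(0,\delta]$ with probability at most $J\delta$. □

The remaining two lemmas serve for numerical evaluation. The first is known; see [12].

**Lemma 3.4.** *For a sum $W$ of independent, explicitly given, finitely supported variables, one can compute in polynomial time a law $\widehat W$ such that, for all $t$,*

$$
\mathbb P\{W>t\}\le\mathbb P\{\widehat W>t\}\le(1+\varepsilon)\mathbb P\{W>t\}.
$$

*Proof.* After each convolution, group the atoms $x$ whose upper tail probabilities, including $x$, lie between the same consecutive powers of $1+\varepsilon/(2n)$. Move each group to its largest atom. This leaves polynomially many atoms and increases each tail by at most that factor. □

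**Lemma 3.5.** *In the normal case, given $\zeta\in(0,\varepsilon]$, one can construct independent, finitely supported weights $\tilde\chi_i$ in time polynomial in $|I|$, $1/\varepsilon$ and $\log(1/\zeta)$, such that:*

*(a) replacing $\chi$ by $\tilde\chi$ changes each $\bar\kappa_A(s)$ by at most $\varepsilon F(\emptyset)$;*

*(b) if $f$ is coordinatewise nondecreasing and $0\le f(x)\le1+2\sum_i x_i$, then each of $\mathbb Ef(\chi)$ and $\mathbb Ef(\tilde\chi)$ is at most $1+\varepsilon$ times the other, plus $\zeta$.*

*Proof.* Take large integers $T$ and $1/h$. Clip $\xi_i$ to $[-T,T]$, round it up to a multiple of $h$, and approximate its probabilities by rationals within a factor $1\pm h$. Call the result $\tilde\xi_i$, and set $\tilde\chi_i=[\mu_i+\sigma_i\tilde\xi_i]^+$.

For (b), the Cauchy–Schwarz inequality shows that clipping changes the expectation by $O((1+\sum_i\mu_i)\sqrt n\,e^{-T^2/4})$. The normal hazard rate is at most $T+1$ below $T$. The other operations therefore change each tail by a factor $1\pm O(hT)$. Apply Property 3 to one coordinate at a time.

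For (a), assume $\mathbb P\{|\xi_i|>T\}\le h$. Shifting a standard normal law by $h$ changes it by $O(h)$ in total variation. Hence $\tilde\xi_i$ is within distance $O(h)$ of $\xi_i$ rounded up, and also of $\xi_i$ rounded down.

Put $B=\sum_i\bar r_i\mu_i$. Rounding up makes no new set feasible, so it increases the knapsack value by at most $hB$. Rounding down preserves feasibility, so it decreases the value by at most $hB$. In all these models, the value has $L^2$ norm $O(B)$. Its expectation thus changes by $O(\sqrt{nh}\,B)$. Finally, $\mathbb P\{\mu_i/2\le\chi_i\le\mu_i\}\ge0.19$, so $B\le11nF(\emptyset)$.

Polynomial values of $T$ and $1/h$ meet all these requirements. □

## 4 Computing bounds on the second-stage value

### 4.1 Lower bound on the expectation of $\mathcal Q_1$

Rounding weights can destroy the feasibility of a valuable set. In the following proof we keep the weights exact and compare their intensities instead.

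**Proposition 4.1.** *Let the pairs $(\chi_i,v_i)$ be independent, nonnegative and finitely supported.*

*(a) For every set $A$ there is a test such that every $B$ matching $A$ satisfies*

$$
\kappa_B(s)\ge\kappa_A(s)-O(\varepsilon)\kappa_A(c)\qquad(0\le s\le c).
$$

*(b) Given $A$ and $s\le c$, one can compute in polynomial time a lower bound on $\kappa_A(s)$ with error $O(\varepsilon)\kappa_A(c)$.*

*Proof.* An *outcome* is an atom of the law of one item. We ignore outcomes of weight above $c$. The case $\kappa_A(c)=0$ is trivial. Otherwise, scale the values by a power of two so that $1/2<\kappa_A(c)\le1$. There are polynomially many possible scales.

Set $M=\varepsilon^{-2}$ and $\omega=\varepsilon^{10}$. An outcome is *small* if $v\le\omega$, *large* if $v>1/\varepsilon$, and *medium* otherwise. Round medium values down to multiples of $\varepsilon\omega$. The rounded values satisfy $\tilde v\ge\max\{\omega,(1-\varepsilon)v\}$ and form a bounded number $J$ of classes.

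Let $\mathcal R$ consist of $0$ and all ratios $v/\chi$ of outcomes with $\chi>0$. For any set $B$, let $q_B$ be its expected number of large outcomes, and define

$$
\begin{aligned}
G_B(s)&=\sum_{i\in B}\mathbb E[v_i;\ \text{large},\ \chi_i\le s],\\
h_B(\lambda)&=\sum_{i\in B}\mathbb E\big[[v_i-\lambda\chi_i]^+;\ \text{small}\big],\\
Y_B(s)&=\min\Big\{M,\ \max_T\min_{\lambda\in\mathcal R}\big(\tilde v(T)+\lambda(s-\chi(T))+h_B(\lambda)\big)\Big\}.
\end{aligned}
$$

Here $T$ ranges over the sets of items of $B$ with medium outcomes and $\chi(T)\le s$. Note that $Y_B$ depends on $h_B$ only through $\min\{h_B,M\}$.

**Claim 4.2.** *For every $B$, and at every scale,*

$$
\kappa_B(s)\ge[1-q_B]^+\big(\mathbb EY_B(s)+G_B(s)\big)-7\varepsilon. \tag{2}
$$

*At the scale chosen for $A$, we have $q_A\le2\varepsilon$, $G_A(c)\le2$ and*

$$
\kappa_A(s)\le\mathbb EY_A(s)+G_A(s)+O(\varepsilon). \tag{3}
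$$

*Proof of the claim.* Let $\hat h_B(\lambda)$ be the random sum whose expectation defines $h_B(\lambda)$. By linear programming duality, the fractional knapsack on the realized small outcomes has value $\min_{\lambda\in\mathcal R}(\lambda t+\hat h_B(\lambda))$ at capacity $t$. The integer optimum is smaller by at most $\omega$.

Since $\operatorname{Var}\hat h_B(\lambda)\le\omega h_B(\lambda)$, Chebyshev's inequality gives

$$
\mathbb P\big\{|\min\{\hat h_B(\lambda),M\}-\min\{h_B(\lambda),M\}|>\varepsilon\big\}\le\omega M/\varepsilon^2.
$$

When $h_B(\lambda)>M$, we use here that $x/(x-M+\varepsilon)^2$ decreases for $x\ge M$. Take a union bound over an $\varepsilon$-net. Except with probability $4\varepsilon/M$, the two capped functions differ by at most $2\varepsilon$ on all of $\mathcal R$.

Let $K_B^\circ$ be the knapsack value without large outcomes. It follows that

$$
\mathbb EY_B(s)-7\varepsilon\le\mathbb E\min\{M,K_B^\circ(s)\}\le(1+2\varepsilon)\mathbb EY_B(s)+O(\varepsilon). \tag{4}
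$$

Consider the disjoint events that no outcome is large and that exactly one specified item has a large outcome. Conditioning on the first does not decrease $\mathbb EK_B^\circ(s)$, since it amounts to resampling outcomes that $K_B^\circ$ ignores. On the other events, pack the large item if it fits. This gives

$$
\kappa_B(s)\ge[1-q_B]^+\big(\mathbb EK_B^\circ(s)+G_B(s)\big), \tag{5}
$$

and (2) follows from (4).

For $A$, Markov's inequality bounds the probability of a large outcome by $\varepsilon$. Hence $1-e^{-q_A}\le\varepsilon$, so $q_A\le2\varepsilon$. By (5), $G_A(c)\le2$.

The Efron–Stein inequality [2] gives

$$
\operatorname{Var}K_A^\circ(s)\le\sum_{i\in A}\mathbb E\big(K_A^\circ(s)-K_{A\setminus\{i\}}^\circ(s)\big)^2\le\varepsilon^{-1}\mathbb EK_A^\circ(s).
$$

For the last step, deleting an item outside a fixed optimal packing costs nothing, while deleting an item in it costs at most $v_i\le1/\varepsilon$. Therefore

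$$
\mathbb E[K_A^\circ(s)-M]^+\le\mathbb E[K_A^\circ(s)^2]/(4M)\le\varepsilon.
$$

Together with $\kappa_A(s)\le\mathbb EK_A^\circ(s)+G_A(s)$ and (4), this proves (3). q.e.d.

We now construct the test. It contains $q$, the values of $G$ on an $\varepsilon$-net for $G_A$, and the values of $h$ on an $\varepsilon$-net for $\min\{h_A,M\}$. For a matching $B$, we have $q_B\le3\varepsilon$, and both $G$ and $\min\{h,M\}$ are preserved within $2\varepsilon$.

It remains to control the medium outcomes. Any $k=M/\omega$ of them already have rounded value at least $M$. Thus $Y_B$ depends only on the $k$ lightest realized outcomes of each class.

Order the possible outcomes of each class by weight, with a fixed rule for ties. Put $k'=2k+4JM/\varepsilon$. Take the shortest initial segment in which $A$ has at least $k'$ outcomes in expectation, or the whole class if there is no such segment. Call the outcomes in these segments *relevant*.

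In a class that has been cut, fewer than $k$ relevant outcomes occur in $A$ with probability at most $4/k'$, by Chebyshev's inequality. Ignoring irrelevant outcomes therefore lowers $\mathbb EY_A(s)$ by at most $\varepsilon$. The expected number of relevant outcomes in $A$ is at most $\Lambda=J(k'+1)$.

Call an item *frequent* if its outcome is relevant with probability greater than $\beta=\varepsilon/(M\Lambda)$. There are at most $\Lambda/\beta$ frequent items in $A$, and the test forces them into $B$. For each class, consider the expected number of relevant outcomes of weight at most $t$ among the nonfrequent items of the set. Add these statistics for $t$ in an $\varepsilon/(JM)$-net of the corresponding function for $A$.

Give the frequent items of $A$ identical outcomes in both sets, and apply Lemma 3.3 to the nonfrequent items. Except with probability $O(\varepsilon/M)$, every relevant outcome of $A$ has its own counterpart in $B$, of the same class and no greater weight. Hence $\mathbb EY_B(s)\ge\mathbb EY_A(s)-O(\varepsilon)$. Claim 4.2 now proves (a).

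For (b), compute $\mathbb EY_A(s)$ exactly by processing the items in order and recording the $k$ lightest weights of each class. There are polynomially many states. Inequality (2) is valid at every scale and, by (3), has the required accuracy at one of them. Return the largest resulting bound in the original units. □

**Corollary 4.3.** *Assume the normal case or finitely supported weights. For every $S'\subseteq S^*$ there is a test such that, if $S$ matches $S'$ and*

$$
\mathbb P\{\chi(S)>t\}\le\mathbb P\{\chi(S^*)>t\}+O(\varepsilon)\quad\text{for all }t, \tag{6}
$$

*then $\mathbb E\mathcal Q_1(S)\ge\mathbb E\mathcal Q_1(S^*)-O(\varepsilon)F(\emptyset)$. Moreover, for any $S$, one can compute $\mathbb E\mathcal Q_1(S)$ within $O(\varepsilon)F(\emptyset)$ in polynomial time.*

*Proof.* Apply Proposition 4.1 to the complement of $S'$, using Lemma 3.5(a) in the normal case. Since this complement contains $\overline{S^*}$, we get $\bar\kappa_{\bar S}\ge\bar\kappa_{\overline{S^*}}-O(\varepsilon)F(\emptyset)$ on $[0,c]$. Now use (6) and Property 3 with $f(t)=F(\emptyset)-\bar\kappa_{\overline{S^*}}(c-t)$ for $t\ge0$.

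For the computation, Lemmas 3.4 and 3.5(b) approximate all tails of $\chi(S)$ within $O(\varepsilon)$ by a law of polynomial support. Apply Proposition 4.1(b) to the residual capacity at each atom. □

### 4.2 Upper bound on the expectation of $\mathcal Q_2$

We keep a set $H$ of items indivisible and treat the others as a divisible mass $u$. The weight to be removed is then

$$
R_H(u)=\min\big\{\chi(H\setminus B)+[\chi(B)+u-c]^+:\ B\subseteq H,\ \chi(B)\le c\big\}.
$$

This is nondecreasing in $u$ and in each weight. Put

$$
V_L=\chi(L)+\max_{i\in L}\chi_i,\qquad V_\emptyset=0.
$$

The next lemma adapts the argument of [10, Proposition 4.4].

**Lemma 4.4.** *For disjoint sets $H$ and $L$,*

$$
R_H(\chi(L))\le\mathcal Q_2(H\cup L)\le R_H(V_L).
$$

*Proof.* A solution keeping $B\subseteq H$ must remove at least $[\chi(B)+\chi(L)-c]^+$ from $L$. Conversely, removing items of $L$ until the load fits either removes nothing or exceeds this amount by at most one item. □

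We need two facts on normal variables. The first is the Gaussian concentration inequality [2]: if $f$ is $\ell$-Lipschitz and $\xi$ is a standard normal vector, then

$$
\log\mathbb Ee^{\theta f(\xi)}\le\theta\,\mathbb Ef(\xi)+\theta^2\ell^2/2. \tag{7}
$$

**Lemma 4.5.** *Let $U$ be a sum of independent variables $[\mu_j+\sigma_j\xi_j]^+$ with arbitrary $\mu_j,\sigma_j\ge0$. Put $m=\mathbb EU$, $w=\sum_j\sigma_j^2$ and $\Psi(\theta)=\log\mathbb Ee^{\theta U}$. For $\theta\ge0$ and $\lambda\ge1$,*

$$
\max\{\theta m,\theta^2w/2\}\le\Psi(\theta)\le\theta m+\theta^2w/2,
$$

$$
\Psi''(\theta)\le2w,\qquad \Psi(\lambda\theta)\le\lambda^5\Psi(\theta).
$$

*Proof.* The lower bounds follow from Jensen's inequality and from $[x]^+\ge x$. The upper bound is (7).

For the second derivative, it suffices to consider one summand $Y$ with $\sigma>0$. The derivative is the variance of $Y$ under the law tilted by $e^{\theta Y}$. Put $x=\mu/\sigma+\theta\sigma$ and $E_0=e^{\theta\mu+\theta^2\sigma^2/2}\le\mathbb Ee^{\theta Y}$. Bounding the variance by the second moment about $\sigma x$, and separating the atom at zero, gives the bound

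$$
\frac{E_0\sigma^2+\Phi(-\mu/\sigma)\sigma^2x^2}{E_0}\le\sigma^2(1+x^2e^{-x^2/2})\le2\sigma^2.
$$

Finally, $\theta\Psi'(\theta)\le\theta m+2\theta^2w\le5\Psi(\theta)$. Integration proves the last assertion. □

Set $\gamma=\varepsilon/100$ and $N=\gamma^{-4}$. The idea of the next proof is to give up a small part of the reward. This creates enough slack for the Chernoff bound of the new solution to lie essentially below the true tail of the optimal one, at every threshold.

**Proposition 4.6.** *In the normal case there are sets $H\subseteq S'\subseteq S^*$ with $|H|\le2N/\varepsilon$, and a test, such that every $S$ matching $S'$ contains $H$ and satisfies*

$$
a(S)\ge(1-2\varepsilon)a(S^*),\qquad \mu(S)\le\mu(S^*),\qquad \sigma^2(S)\le\sigma^2(S^*), \tag{8}
$$

$$
\mathbb P\{V_{S\setminus H}>t\}\le(1+3\varepsilon)\,\mathbb P\{\chi(S^*\setminus H)>t\}\quad\text{for all }t. \tag{9}
$$

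*Proof.* If $|S^*|\le2N/\varepsilon$, take $H=S'=S^*$ and let the test force $S=S^*$.

Otherwise, let $H_1$ consist of the $N/\varepsilon$ items of $S^*$ with largest $\mu_i$. Let $H_2$ consist of the $N/\varepsilon$ remaining items with largest $\sigma_i$. Put

$$
\hat\mu=\min_{i\in H_1}\mu_i,\qquad \hat\sigma=\min_{i\in H_2}\sigma_i,\qquad L_0=S^*\setminus(H_1\cup H_2).
$$

Call an item *minor* if $\mu_i\le\hat\mu$ and $\sigma_i\le\hat\sigma$. All items of $L_0$ are minor. Let $Z_j$ consist of the $N$ items of $H_j$ with smallest $a_i$, so that $a(Z_j)\le\varepsilon a(H_j)$. Define $H=(H_1\cup H_2)\setminus(Z_1\cup Z_2)$.

*A comparison variable.* Let

$$
U=\chi(L_0)+N\hat\mu/3+\hat\sigma\sum_{i\in Z_2}[\xi_i]^+.
$$

For $i\in Z_2$ we have $\chi_i\ge\hat\sigma[\xi_i]^+$. For $i\in Z_1$ we have $\chi_i\ge\hat\mu\mathbb 1\{\xi_i\ge0\}$. Thus $\chi(Z_1)\ge N\hat\mu/3$ with probability at least $1-9/N$, independently of $U$. Consequently

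$$
\mathbb P\{\chi(S^*\setminus H)>t\}\ge(1-\varepsilon)\mathbb P\{U>t\}. \tag{10}
$$

Lemma 4.5 applies to $U$. Let $m,w,\Psi$ be as in that lemma, so $w=\sigma^2(L_0)+N\hat\sigma^2$. Since $\mathbb E[\mu+\sigma\xi]^+\ge\sigma/3$ for $\mu\ge0$, we have

$$
\hat\mu,\hat\sigma\le3m/N,\qquad \hat\sigma^2\le w/N,\qquad w\le3\hat\sigma m\le9m^2/N. \tag{11}
$$

*The test.* Let $\Theta$ consist of the powers of $1+\gamma$ in $[\gamma m/w,\,4m/(\gamma w)]$, with $\Theta=\emptyset$ if $w=0$. Put $\psi_i(\theta)=\log\mathbb Ee^{\theta\chi_i}$, which has a closed form in terms of $\Phi$. Consider the following coefficients and budgets.

| Coefficient $y_i$ | Budget $b_y$ |
|---|---|
| $\mu_i$ | $\mu(S^*\setminus H)$ |
| $\sigma_i^2$ | $w$ |
| $\mathbb E\chi_i$ | $m$ |
| $\psi_i(\theta)$, for each $\theta\in\Theta$ | $\Psi(\theta)$ |

Their number $D$ is at most $\gamma^{-2}$. In each case $y(L_0)\le b_y$. By the choice of $Z_1$, (11) and Lemma 4.5, each minor item has $y_i\le7b_y/N$.

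Maximize $\sum a_ix_i$ over $x\in[0,1]^{L_0}$ subject to the $D$ constraints $\sum y_ix_i\le(1-\varepsilon)b_y$. The constant vector $1-\varepsilon$ is feasible. An optimal vertex has at most $D$ fractional coordinates. Rounding them up gives $L_1\subseteq L_0$ with

$$
a(L_1)\ge(1-\varepsilon)a(L_0),\qquad y(L_1)\le(1-3\varepsilon/4)b_y.
$$

Set $S'=H\cup L_1$. The test forces $H$ into $S$ and excludes all nonminor items outside $H$. It also contains $a(S)$ and the $D$ statistics $y(S\setminus H)$. For a matching $S$, the set $L=S\setminus H$ consists of minor items and satisfies

$$
y(L)\le(1-\varepsilon/2)b_y. \tag{12}
$$

Since $w\le\sigma^2(S^*\setminus H)$ and $a(S')\ge(1-\varepsilon)a(S^*)$, this proves (8).

*An upper bound on the tail of $V_L$.* Write $\Psi_L=\sum_{i\in L}\psi_i$. We first show that

$$
\Psi_L(\theta)\le(1-\varepsilon/2)(1+\gamma)^5\Psi(\theta)\qquad(\theta\ge0). \tag{13}
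$$

Suppose that $w=0$, or $\theta\le\gamma m/w$, or $\theta\ge2m/(\gamma w)$. Then one of $\theta m$ and $\theta^2w/2$ is at most $\gamma$ times the other. Lemma 4.5 and (12) give

$$
\Psi_L(\theta)\le(1-\varepsilon/2)(\theta m+\theta^2w/2)\le(1-\varepsilon/2)(1+\gamma)\Psi(\theta).
$$

Any other $\theta$ can be rounded up to a point of $\Theta$ within a factor $1+\gamma$. Then (12) and the last assertion of Lemma 4.5 give (13).

The variable $\max_{i\in L}\chi_i$ is $\hat\sigma$-Lipschitz in $\xi$. Its mean is at most $\hat\mu+\sqrt w\le6\gamma^2m$. Apply Hölder's inequality with exponents $1+\gamma$ and $(1+\gamma)/\gamma$, followed by (7), (11) and (13):

$$
\begin{aligned}
\log\mathbb Ee^{\theta V_L}
&\le\frac{\Psi_L((1+\gamma)\theta)}{1+\gamma}+6\gamma^2\theta m+\frac{\theta^2\hat\sigma^2}{\gamma}\\
&\le\big((1-50\gamma)(1+\gamma)^9+6\gamma^2+2\gamma^3\big)\Psi(\theta)\\
&\le(1-\gamma)\Psi(\theta).
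\end{aligned}
$$

If $w=0$, both $V_L$ and $U$ are constant. The inequality then gives $V_L\le U$, and (10) proves (9). From now on let $w>0$. Markov's inequality gives

$$
\mathbb P\{V_L>t\}\le e^{(1-\gamma)\Psi(\theta)-\theta t}\qquad(\theta\ge0). \tag{14}
$$

*A lower bound on the tail of $U$.* We use Cramér's exponential change of measure. Put $\Delta=\sqrt{2w/\varepsilon}$. By (11), $2\Delta\le\gamma m$.

If $t+\Delta\le m$, Chebyshev's inequality gives $\mathbb P\{U>t\}\ge1-\varepsilon$. Otherwise, choose $\theta>0$ with $\Psi'(\theta)=t+\Delta$. This is possible because $\Psi'$ increases continuously from $m$ to infinity.

Under the law with density $e^{\theta U-\Psi(\theta)}$, the variable $U$ has mean $t+\Delta$ and variance at most $2w$. It therefore lies in $(t,t+2\Delta)$ with probability at least $1-\varepsilon$. Since $2\theta\Delta\le\gamma\theta m\le\gamma\Psi(\theta)$,

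$$
\mathbb P\{U>t\}\ge(1-\varepsilon)e^{\Psi(\theta)-\theta(t+2\Delta)}\ge(1-\varepsilon)e^{(1-\gamma)\Psi(\theta)-\theta t}.
$$

By (14), in both cases $\mathbb P\{U>t\}\ge(1-\varepsilon)\mathbb P\{V_L>t\}$. Together with (10), this proves (9). □

**Proposition 4.7.** *Every matching set $S$ in Proposition 4.6 satisfies*

$$
\mathbb E\mathcal Q_2(S)\le\mathbb ER_H(V_{S\setminus H})\le(1+3\varepsilon)\mathbb E\mathcal Q_2(S^*)
$$

*and $\mathbb P\{\chi(S)>t\}\le(1+3\varepsilon)\mathbb P\{\chi(S^*)>t\}$ for all $t$.*

*Proof.* Condition on the weights in $H$. They are independent of both variables in (9). The first assertion follows from Property 3 and Lemma 4.4. The second follows from $\chi(S\setminus H)\le V_{S\setminus H}$. □

## 5 The approximation scheme

As in [10], we search for a decision with a good lower bound on its objective value. Section 4 shows that a polynomial list of decisions suffices.

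For $H\subseteq S$ with $|H|\le2N/\varepsilon$, we can compute in polynomial time a number $\widehat R(S,H)$ such that

$$
\mathbb ER_H(V_{S\setminus H})\le\widehat R(S,H)\le(1+O(\varepsilon))\mathbb ER_H(V_{S\setminus H})+\varepsilon a(S)/d. \tag{15}
$$

For $S=\emptyset$, take zero. Otherwise apply Lemma 3.5(b) with $\zeta\le\varepsilon\min_i r_i\mu_i/(10d)$. This is permitted because $R_H(V_{S\setminus H})$ is nondecreasing in the weights and at most $2\chi(S)$.

In the discrete model, condition on the weights in $H$ and on the index and weight of the first heaviest item of $S\setminus H$, if that set is nonempty. There are polynomially many cases. In each, the remaining weights are independent with explicit laws. Lemma 3.4 and Property 3 give the conditional expectation within a factor $1+\varepsilon$. Increasing the total by the errors allowed in Lemma 3.5(b) yields (15).

Under (P), the same two lemmas give an upper estimate of $\mathbb P\{\chi(S)>c\}$ with relative error $O(\varepsilon)$ and additive error $\varepsilon(1-p)$.

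**Algorithm 5.1.**

1. Enumerate all unions of a test of the form in Corollary 4.3 and a test of the form in Proposition 4.6. Compute their lists by Lemma 3.1.
2. Under (C), discard the sets violating (C). Under (P), discard those whose estimated overload probability exceeds $(1+C_0\varepsilon)(1-p)$, for a sufficiently large absolute constant $C_0$.
3. For each remaining $S$, compute $\hat a(S)\in[(1-\varepsilon)a(S),a(S)]$ and the estimate $\widehat Q_1(S)$ of Corollary 4.3.
4. Return the set $S$ in a pair $(S,H)$ maximizing
$$
\widehat F(S,H)=\hat a(S)+\widehat Q_1(S)-d\,\widehat R(S,H),
$$
where $H\subseteq S$ and $|H|\le2N/\varepsilon$.

**Theorem 5.2.** *Consider the TSKP with independent weights $\chi_i=[\mu_i+\sigma_i\xi_i]^+$, where $\mu_i>0$ and $0\le\sigma_i\le\mu_i\le c$, and with any penalty $d\ge\max_i r_i$. For every $\varepsilon\in(0,1)$, a deterministic algorithm with running time $|I|^{\mathrm{poly}(1/\varepsilon)}$ returns a set $\widehat S$ with the following properties.*

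*(a) For every optimal $S^*$,*

$$
F(\widehat S)\ge(1-\varepsilon)OPT-\varepsilon a(S^*).
$$

*(b) If the constraint is (C), then $\widehat S$ satisfies it exactly. If it is (P), then $\mathbb P\{\chi(\widehat S)>c\}\le(1+\varepsilon)(1-p)$.*

*(c) If every item has $a_i'\le0$ or $a_i'\ge a_i/2$, then $F(\widehat S)\ge(1-\varepsilon)OPT$.*

*Proof.* All steps of Algorithm 5.1 take polynomial time. Constraint (C) is checked exactly by a sign test and squaring. By Lemma 4.4 and (15), every pair considered satisfies

$$
\widehat F(S,H)\le F(S)+O(\varepsilon)F(\emptyset). \tag{16}
$$

Take $H$ and $S'$ from Proposition 4.6. Some listed set $S$ matches $S'$ on both required tests. It survives step 2, by (8) under (C) and by Proposition 4.7 under (P). That proposition also gives (6), so Corollary 4.3 applies. With (8) and (15), we obtain

$$
\widehat F(S,H)\ge(1-O(\varepsilon))a(S^*)+\mathbb E\mathcal Q_1(S^*)-(1+O(\varepsilon))d\,\mathbb E\mathcal Q_2(S^*)-O(\varepsilon)F(\emptyset).
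$$

By Property 1 and (16), the returned set has value at least $OPT-O(\varepsilon)(OPT+a(S^*))$.

Under the assumption of (c), choose $S^*$ without items of nonpositive net reward. Lemma 2.1 then gives $a(S^*)\le672\cdot OPT$. Running the algorithm with $\varepsilon$ divided by a sufficiently large constant proves all three assertions. □

**Remark.** In the normal case, $\mathbb E[\chi_i;\chi_i>c]\le\mu_ie^{-(c-\mu_i)^2/(2\sigma_i^2)}$ for $\sigma_i>0$. The condition in (c) thus holds whenever

$$
d\le\tfrac12\,r_i\,e^{(c-\mu_i)^2/(2\sigma_i^2)}
$$

for all such items. The fraction $1/2$ in (c) can be replaced by any positive constant.

## 6 Other weight distributions

In this section the weights are independent, take values in $[0,c]$ and have explicitly given finite supports. The constraint is (P). Here $a_i'=a_i$. We omit items whose weight is always zero.

### 6.1 The penalty is bounded in terms of the rewards

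**Theorem 6.1.** *For these weights, suppose $d\le\rho\min_i r_i$. One can deterministically compute, in time $|I|^{\mathrm{poly}(\rho/\varepsilon)}$, a set $\widehat S$ with*

$$
F(\widehat S)\ge(1-\varepsilon)OPT,\qquad \mathbb P\{\chi(\widehat S)>c\}\le1-p+\varepsilon.
$$

*Proof.* We first find $S'\subseteq S^*$ with $a(S')\ge(1-\varepsilon)a(S^*)$, and a test that enforces (6).

Put $\Lambda=64/\varepsilon^3$ and $e_i=\mathbb E\min\{\chi_i,\tau\}$, with $\tau$ chosen as follows. If $\sum_{i\in S^*}\mathbb P\{\chi_i>0\}<\Lambda$, take $\tau=0$ and $S'=S^*$. Otherwise, let $\tau$ be the largest power of two for which $e(S^*)\ge\Lambda\tau$. There are polynomially many possible values. In both cases,

$$
\sum_{i\in S^*}\mathbb P\{\chi_i>\tau\}\le2\Lambda.
$$

If $\tau>0$, order $S^*$ by increasing $a_i/e_i$. Obtain $S'$ by deleting the longest prefix whose $e$-sum is at most $\varepsilon e(S^*)$. This loses at most $\varepsilon a(S^*)$. Since $e_i\le\tau$, it gives $e(S')\le(1-\varepsilon/2)e(S^*)$.

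Include $e$ in the test, and put $u=(1-\varepsilon/8)e(S^*)$. A matching $S$ has $e(S)\le(1-\varepsilon/4)e(S^*)$. Both sums below have variance at most $\tau e(S^*)$, so Chebyshev's inequality gives

$$
\mathbb P\Big\{\sum_{i\in S}\min\{\chi_i,\tau\}>u\Big\}\le\varepsilon,\qquad
\mathbb P\Big\{\sum_{i\in S^*}\min\{\chi_i,\tau\}<u\Big\}\le\varepsilon. \tag{17}
$$

For $\tau=0$, these inequalities are trivial.

Call an item frequent if $\mathbb P\{\chi_i>\tau\}>\varepsilon/\Lambda$. The set $S'$ has a bounded number of frequent items, and the test excludes all other frequent items. It also contains the sums of $\mathbb P\{\chi_i>\tau,\ \chi_i\ge t\}$ over the nonfrequent chosen items, for $t$ in an $\varepsilon$-net of this function for $S'$.

Apply Lemma 3.3 to the points $-\chi_i$ of nonfrequent items with $\chi_i>\tau$, and couple the frequent items identically. Except with probability $O(\varepsilon)$, the sum of $[\chi_i-\tau]^+$ over $S$ is at most the corresponding sum over $S'$, and hence over $S^*$. Comparing the tails of these sums at $t-u$ and using (17) proves (6).

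Now put $b_i=(d-r_i)\mathbb E\chi_i$. By Property 2,

$$
F(S)=\mathbb E\mathcal Q_1(S)+d\kappa_S^0(c)-b(S).
$$

Add the statistic $b$, the test of Corollary 4.3, and the test of Proposition 4.1 for $\kappa^0_{S'}$. Enumerate all lists as before. Use Lemma 3.4 to discard sets whose estimated overload probability exceeds $1-p+C_0\varepsilon$. Estimate $F$ by Corollary 4.3 and Proposition 4.1(b), and return the set with the best estimate.

No estimate exceeds the true value by more than $O(\varepsilon)F(\emptyset)$. Moreover,

$$
d\kappa^0_{S'}(c)-b(S')=a(S')-d\,\mathbb E\mathcal Q_2(S')\ge(1-\varepsilon)a(S^*)-d\,\mathbb E\mathcal Q_2(S^*).
$$

Both $d\kappa^0_{S'}(c)$ and $b(S')$ are at most $\rho a(S^*)\le336\rho\,OPT$, by Lemma 2.1. A match of $S'$ therefore survives and has estimate at least $(1-O(\rho\varepsilon))OPT$. Rescaling $\varepsilon$ completes the proof. □

### 6.2 The penalty is unrestricted

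**Theorem 6.2.** *Fix $p\in(1/2,1)$ and $\delta\in(0,1)$. With an unrestricted penalty, approximating the TSKP within a factor $n^{1-\delta}$ is NP-hard for independent, finitely supported weights in $[0,c]$. This holds even if $\bar r=0$ and every set satisfies (P).*

*Proof.* Approximating maximum independent set within $n^{1-\delta}$ is NP-hard for every $\delta>0$ [17]. Take a graph with $n$ vertices, none isolated, and edges numbered $1,\dots,m$. Put

$$
g_e=(n+1)^e,\qquad c=(n+1)^{m+1},\qquad \alpha=\frac1{2n(n+1)cm^2}.
$$

There is one item per vertex. For each edge $e$, give one endpoint a *light* outcome $g_e$ of probability $\alpha^e$. Give the other a *heavy* outcome $c-g_e+1$ of probability $\alpha^{2m+1-e}$. With the remaining probability, an item has weight zero. Set

$$
r_i=1/\mathbb E\chi_i,\qquad \bar r_i=0,\qquad d=(n+1)\alpha^{-2m-1}.
$$

The instance has polynomial size, $a(S)=|S|$ and $d\ge\max_i r_i$. An overload requires a heavy outcome, so its probability is at most $m\alpha$. For large $n$, every set is feasible.

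If $S$ contains an edge, its two outcomes occur together with probability $\alpha^{2m+1}$ and cause an overload of at least $1$. Hence $F(S)\le n-(n+1)<0$.

Suppose that $S$ is independent. Since $ng_{f-1}<g_f$, an overload requires either two heavy outcomes, or a heavy outcome of an edge $f$ and a light outcome of an edge $e\ge f$. Independence of $S$ excludes $e=f$. There are at most $m^2$ remaining pairs, each of probability at most $\alpha^{2m+2}$. As $\mathcal Q_2\le nc$,

$$
d\,\mathbb E\mathcal Q_2(S)\le n(n+1)cm^2\alpha=1/2.
$$

Thus $|S|-1/2\le F(S)\le|S|$. An approximation for the TSKP gives one for independent set, losing at most a further factor two. □

## 7 Conclusion

For censored normal weights with $\sigma_i\le\mu_i\le c$, a near-optimal first-stage decision can be found in polynomial time without evaluating the objective exactly or relaxing the capacity. The error is small relative to the optimal value plus the first-stage reward, for every penalty. It is small relative to the optimal value alone under the condition of Theorem 5.2(c). Theorem 6.2 shows that, unless P = NP, independence of the weights is not enough for such a result.

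The degree of the polynomial is large, and the scheme is not intended to replace branch-and-bound in practice. We leave open whether the normal case admits a running time $f(\varepsilon)|I|^{O(1)}$, and whether the condition in Theorem 5.2(c) can be removed. It would also be interesting to extend Proposition 4.7 to all log-concave weights.
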